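# LEAST SOLUTIONS OF Z-FUNCTIONS AND THEIR REPRODUCTION BY M-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We ask whether finitely many least solutions of complementarity problems, all defined by one continuous Z-function in $n$ variables, can be reproduced by a continuous M-function. This is always possible for $n\le2$, but not for $n\ge3$. The lists of solutions that come from continuous Z-functions are recognized in polynomial time, and by their sublists of length $n+1$. For each fixed $n\ge3$, recognizing those that come from continuous M-functions is NP-hard, and sublists of bounded length do not suffice. An application to nonlinear Leontief systems is given.

## 1. Introduction

Let $f$ map $\mathbf R^n_+$ into $\mathbf R^n$, and let $q\in\mathbf R^n$. The complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad f(x)+q\ge0,\tag{1}$$
$$x^T(f(x)+q)=0.\tag{2}$$

Tamir [12] proved that if $f$ is a continuous Z-function and (1) is feasible, then (1) has a least solution, which satisfies (2). He gave an algorithm that produces it. If $f$ is an M-function, there is no other complementary solution.

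One of his examples, $f(x)=x\sin x$, is far from being an M-function, but its least solutions do not show this. They are those of the running maximum of $f$, and any finite number of them can be reproduced by an increasing function. In this paper we ask whether this is typical. Given the output of the algorithm for finitely many vectors $q$, can one tell that $f$ is not an M-function, and how hard is it to tell?

The outputs of continuous Z-functions are described, in every dimension, by conditions on $n+1$ observations at a time. These can be checked in polynomial time (Theorem 3.2). For $n\le2$, continuous M-functions have exactly the same outputs (Theorem 3.3). The main result, Theorem 3.8, is that for every fixed $n\ge3$ it is NP-hard to decide whether an output of a continuous Z-function is also one of a continuous M-function. Moreover, a negative answer may become visible only when a fixed fraction of all the observations is examined at once.

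This is unexpected, because M-functions are defined by conditions on pairs of points (Rheinboldt [10], Moré and Rheinboldt [9]). For monotone operators, which are also defined by pairs, the pairwise conditions suffice for extension in every dimension (Minty [8]). Rubbens and Hendrickx [11] study this property for general classes of functions, and Bhaskar and Kumar [2] study the complexity of extension for several other classes. Tests of economic models on finite data go back to Afriat [1]. The closest one known to us, by Chambers, Echenique and Shmaya [3], concerns gross substitutes in the demand for two goods. We know of no earlier treatment of the question for M-functions. The break between dimensions two and three resembles the failure of Levi's enlargement lemma for pseudoplanes [5], which we do not use.

We begin with the definitions and two elementary lemmas.

## 2. Definitions and preliminary results

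Vector inequalities, the minimum $\wedge$ and the maximum $\vee$ are taken componentwise. We write $b=-q$, so that (1) reads $x\ge0$, $f(x)\ge b$.

**Definition 2.1.** A mapping $f:\mathbf R^n_+\to\mathbf R^n$ is a *Z-function* if $f_i$ is nonincreasing in $x_j$ whenever $j\ne i$. Equivalently,

$$x\le y,\quad x_i=y_i\quad\Longrightarrow\quad f_i(x)\ge f_i(y).\tag{3}$$

It is an *M-function* if, in addition, $f(x)\le f(y)$ implies $x\le y$.

The following facts are Corollary 3.3, Corollary 3.5 and Lemma 2.4 of [12]. The last is due to Moré and Rheinboldt [9].

**Lemma 2.2.** (a) *If $f$ is a continuous Z-function and (1) is feasible, then (1) has a least solution, and it satisfies (2).*

(b) *If $f$ is a continuous M-function, then (1)–(2) has at most one solution.*

(c) *If some variables of an M-function are fixed at nonnegative values and the corresponding components are dropped, the result is an M-function.*

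**Definition 2.3.** A *record* is a finite list of *observations* $(b^k,x^k)\in\mathbf R^n\times\mathbf R^n_+$, $k=1,\dots,r$. It is *Z-consistent* (*M-consistent*) if there is a continuous Z-function (M-function) $f$ such that each $x^k$ is the least element of $\{x\ge0:f(x)\ge b^k\}$. It is *positive* if all components of all $x^k$ are positive.

By Lemma 2.2, a positive record is M-consistent exactly when some continuous M-function satisfies $f(x^k)=b^k$ for all $k$.

**Lemma 2.4.** *Let $f$ be a Z-function, and let $x$ be the least solution of (1) for some $b$. If $y\ge0$ and $x\not\le y$, then there is an index $i$ with $x_i>y_i$ and $f_i(x)>f_i(y)$.*

**Proof.** The vector $w=x\wedge y$ is not feasible, so $f_i(w)<b_i\le f_i(x)$ for some $i$. By (3), $w_i\ne x_i$. Hence $w_i=y_i<x_i$, and (3) gives $f_i(y)\le f_i(w)$. ∎

The next proof, like that of Theorem 3.2, uses a one-sided form of McShane's extension formula [7].

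**Lemma 2.5.** *Let $(s^k,t^k,z^k)$ be finitely many real triples. Suppose that $s^l\ge s^k$ and $t^l\le t^k$ imply $z^l\ge z^k$, with strict inequality when $s^l>s^k$. Then there is a continuous function $F$ on $\mathbf R^2$, strictly increasing in $s$ and nonincreasing in $t$, with $F(s^k,t^k)=z^k$.*

**Proof.** For small $\varepsilon>0$, the numbers $z^k-\varepsilon s^k$ still satisfy the weak implication. For large $\Lambda$, take

$$F(s,t)=\varepsilon s+\max_k\bigl\{z^k-\varepsilon s^k-\Lambda\max(0,\,s^k-s,\,t-t^k)\bigr\}.\qquad∎$$

## 3. The consistency algorithm and the main results

Fix a record and an index $l$. Let $A$ be a set of indices containing $l$, and put $w(A)=\bigwedge_{k\in A}x^k$. A *witness* for coordinate $i$ is an index $k\in A$ with $x^k_i=w_i(A)$ and $b^k_i\ge b^l_i$. We say that $A$ *supports* $l$ if every coordinate has a witness. The following procedure, like Tamir's, raises a vector from below until no constraint is violated.

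**Algorithm**

*Step 0.* Set $A=\{1,\dots,r\}$.

*Step 1.* If $A$ supports $l$, stop.

*Step 2.* Choose a coordinate $i$ without a witness. Delete from $A$ every $k$ with $x^k_i=w_i(A)$, and go to step 1.

**Lemma 3.1.** *The algorithm stops within $r$ cycles, with the largest set that supports $l$.*

**Proof.** Let $A'\subseteq A$ support $l$. If step 2 deleted a member of $A'$, then $w_i(A')=w_i(A)$, and the witness for $i$ in $A'$ would be one in $A$. So no member of a supporting set is ever deleted. In particular $l$ remains, since $\{l\}$ supports $l$. Every visit to step 2 deletes an index. ∎

**Theorem 3.2.** *A record is Z-consistent if and only if the following conditions hold.*

(i) *If $x^l\le x^k$ and $x^l_i=x^k_i>0$, then $b^k_i\le b^l_i$.*

(ii) *If $A$ supports $l$, then $w(A)=x^l$.*

*This can be tested with $O(nr^3)$ comparisons. A record is Z-consistent whenever all its subrecords of at most $n+1$ observations are.*

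**Proof.** *Necessity:* In (i), complementarity and (3) give $b^l_i=f_i(x^l)\ge f_i(x^k)\ge b^k_i$. In (ii), a witness $k$ for $i$ gives $f_i(w(A))\ge f_i(x^k)\ge b^l_i$. Thus $w(A)$ is feasible for $b^l$. Since $w(A)\le x^l$, equality holds.

*Sufficiency:* Choose $\delta>0$ so that every nonzero $|x^k_i-x^l_i|$ exceeds $2\delta$. Choose $\Lambda>0$ with $\Lambda\delta\ge|b^k_i-b^l_i|$ for all $i,k,l$. Define

$$f_i(x)=\max_k\{b^k_i-\Lambda d^k_i(x)\},\qquad d^k_i(x)=\max\Bigl\{0,\ x^k_i-x_i,\ \max_{j\ne i}(x_j-x^k_j)\Bigr\}.$$

This is a continuous Z-function with $f(x^l)\ge b^l$.

Suppose that $x\ge0$ and $f(x)\ge b^l$, and let $k(i)$ attain the maximum in $f_i(x)$. Then $b^{k(i)}_i\ge b^l_i$ and $d^{k(i)}_i(x)\le\delta$. For $j\ne i$,

$$x^{k(i)}_i\le x_i+\delta\le x^{k(j)}_i+2\delta,$$

so $x^{k(i)}_i\le x^{k(j)}_i$. Therefore $\{l,k(1),\dots,k(n)\}$ supports $l$, the witness for $i$ being $k(i)$ or $l$. By (ii), $x^l\le x^{k(i)}$ for every $i$.

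Assume that $x_i<x^l_i$ for some $i$. Then $x^{k(i)}_i<x^l_i+\delta$, whence $x^{k(i)}_i=x^l_i>0$. By (i), $b^{k(i)}_i=b^l_i$, which forces $d^{k(i)}_i(x)=0$. This gives $x_i\ge x^l_i$, a contradiction. So $x^l$ is the least solution.

By Lemma 3.1, one run of the algorithm for each $l$ checks (ii). A violation of (ii) persists when $A$ is reduced to $l$ and one witness for each coordinate. ∎

**Theorem 3.3.** *For $n\le2$, every Z-consistent record is M-consistent.*

**Proof.** Let the record come from the continuous Z-function $f$, and put $y^k=f(x^k)$. It suffices to find a continuous M-function $g$ with $g(x^k)=y^k$. Indeed, $x^k$ is then a complementary solution for $g$ and $b^k$, and so the least solution by Lemma 2.2. For $n=1$, Lemma 2.4 shows that $y^k$ increases strictly with $x^k$, and we interpolate.

Let $n=2$. By Lemma 2.4 and (3), the triples $(x^k_2,x^k_1,y^k_2)$ satisfy the hypothesis of Lemma 2.5. So do the triples $(x^k_1,y^k_2,y^k_1)$. To see this, let $x^l_1\ge x^k_1$ and $y^l_2\le y^k_2$. If $x^l_1>x^k_1$, the index in Lemma 2.4 cannot be 2, so $y^l_1>y^k_1$. If $x^l_1=x^k_1$, that lemma gives $x^l\le x^k$, and (3) gives $y^l_1\ge y^k_1$.

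Let $F$ and $G$ be the two interpolants, and set

$$g_2(x)=F(x_2,x_1),\qquad g_1(x)=G(x_1,g_2(x)).$$

Then $g$ is a continuous Z-function with $g(x^k)=y^k$. If $g(x)\le g(x')$, then $G(x_1,g_2(x))\le G(x'_1,g_2(x))$, so $x_1\le x_1'$. It follows that $F(x_2,x_1)\le F(x_2',x_1)$, so $x_2\le x_2'$. ∎

In three variables the theorem fails.

**Example 3.4.** Consider the record

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $b^k$ | (5,5,5) | (4,6,2) | (2,4,6) | (6,2,4) |
| $x^k$ | (1,1,1) | (4,3,2) | (2,4,3) | (3,2,4) |

Condition (i) is trivial, and so is (ii) for $l=0$. By cyclic symmetry it remains to consider $l=1$. If $A$ contains 0 or 3, coordinate 2 has no witness. If $A=\{1,2\}$, coordinate 1 has none. So the record is Z-consistent.

Suppose that an M-function $g$ reproduced it, and put $z=x^1\vee x^2\vee x^3=(4,4,4)$. Then $g_i(z)\le g_i(x^i)=4<g_i(x^0)$ for each $i$. This implies $z\le x^0$, which is false.

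Write $x_f(b)$ for the least solution of (1), where it exists.

**Corollary 3.5.** *Let $n\le2$, and let $f$ be a continuous Z-function. There are continuous M-functions $g^\nu$ such that, for almost every $b$ feasible for $f$, the vector $x_{g^\nu}(b)$ exists for large $\nu$ and tends to $x_f(b)$. For each $n\ge3$ there is a continuous Z-function with no such sequence.*

**Proof.** Let $g^\nu$ reproduce $x_f$ at the first $\nu$ feasible rational vectors. The feasible vectors $b$ form a down-set, on which $x_f$ is isotone. So almost every feasible $b$ is an interior point at which $x_f$ is continuous. Enclosing such a $b$ between nearby rational vectors proves the convergence.

For $n\ge3$, take a Z-function for Example 3.4 and append $f_i(x)=x_i$ for $i>3$. In the new coordinates put $b^0_i=x^0_i=2$, and $b^k_i=x^k_i=1$ for $k=1,2,3$. As $b$ tends to $b^k$ from below, $x_f(b)\to x^k$, because every limit point is feasible for $b^k$ and is at most $x^k$. A sequence $g^\nu$ would therefore make arbitrarily small perturbations of this record M-consistent. But the argument of the example applies to all small perturbations. ∎

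We now show that no list of obstructions of bounded size describes M-consistency. An M-function in three variables has the property

$$x_1<x_1',\quad f_2(x')\le f_2(x),\quad f_3(x')\le f_3(x)\quad\Longrightarrow\quad f_1(x')>f_1(x),\tag{4}$$

since otherwise $f(x')\le f(x)$ and $x'\le x$. Thus a lower bound on $f_1$ can be passed on in two ways: by (4), or by lowering $x_3$. We shall alternate these steps along paths of unobserved points. Whether a step of type (4) is available will depend on an unobserved value of $f_3$, shared by several paths.

Let $E_1,\dots,E_m$ be subsets of $\{1,\dots,N\}$ with two or three elements each. A family of such sets can be *split* if the elements can be marked *high* or *low* so that every set contains both kinds. Put

$$E_{m+k}=E_k,\quad T=3N,\quad B=4N+3,\quad H=10T+10,\quad L=20m+10.$$

To element $j$ we assign the number $\theta_j=-4j$ and the three *slices* $\tau=3j-2,\ 3j-1,\ 3j$. Within these slices we write $\theta$ for $\theta_j$. We use the local coordinates

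$$[\tau;t,s,v]=(10\tau+t,\ \tau+s,\ 10\tau+v).$$

For $v=3,0,-3$, *row* $v$ of slice $\tau$ consists of the points $[\tau;0,s,v]$ with $0\le s\le L$. Row 0 of slice $3j-1$ is the *free row* of $j$. All other rows are *fixed*.

For each $k=1,\dots,2m$ there is a *path*, which has two *arcs* for each $j\in E_k$.

- If $k\le m$, these are an *upper* arc in slice $3j-1$ and a *lower* arc in slice $3j$.
- If $k>m$, they are an upper arc in slice $3j-2$ and a lower arc in slice $3j-1$.

The arcs of path $k$, in the order of their slices, receive the labels $u=10k,\ 10k+1,\dots,\ \omega_k-1$, where $\omega_k=10k+2|E_k|$.

The record $\mathcal R$ consists of the observations below, where $b_1=x_1+H\eta$. It is positive, and its entries are integers.

| Observation | $x$ | $(\eta,\ b_2,\ b_3)$ |
|---|---|---|
| fixed row $v$ of slice $\tau$ | $[\tau;0,0,v]$ | $(2m,\ 0,\ \theta+2v/3)$ |
| | $[\tau;0,L,v]$ | $(0,\ L,\ \theta+2v/3)$ |
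| upper arc $u$ in slice $\tau$ | $[\tau;-1,u,3]$ | $(0,\ u,\ B)$ |
| | $[\tau;2,u,0]$ | $(2m,\ u+1,\ -B)$ |
| lower arc $u$ in slice $\tau$ | $[\tau;-2,u,0]$ | $(0,\ u,\ B)$ |
| | $[\tau;1,u,-3]$ | $(2m,\ u+1,\ -B)$ |
| source of path $k$ | $(1,\ 10k,\ 1)$ | $(2m-k+1,\ 10k,\ 0)$ |
| sink of path $k$ | $[T+1;0,\omega_k,0]$ | $(2m-k,\ \omega_k,\ 1-B)$ |

A sink has $x_1=H$. Hence $b_1$ at the source of a path exceeds $b_1$ at its sink by 1.

**Lemma 3.6.** *If an M-function, continuous or not, satisfies $f(x)=b$ at every observation of $\mathcal R$, then $E_1,\dots,E_m$ can be split.*

**Proof.** Since $f_3$ is nonincreasing in $x_2$, it equals $\theta+2v/3$ along every fixed row.

For an arc $u$ in slice $\tau$, let

$$p_u=[\tau;0,u,v],\qquad p'_u=[\tau;0,u,v-3],$$

where $v=3$ for an upper arc and $v=0$ for a lower arc. The first observation of the arc is obtained from $p_u$ by decreasing $x_1$. The second is obtained from $p_u'$ by increasing $x_1$. Hence (3) gives

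$$f_2(p_u)\le u,\qquad f_2(p'_u)\ge u+1,\qquad f_1(p_u)\le f_1(p'_u).\tag{5}$$

Mark $j$ high if $f_3([3j-1;0,10m+8,0])\ge\theta_j$, and low otherwise. The paths $k\le m$ have labels below $10m+8$, and the other paths have labels above it. So on the free row of a high element, $f_3\ge\theta_j$ at the points of the paths $k\le m$. On the free row of a low element, $f_3<\theta_j$ at the points of the paths $k>m$.

Suppose that some set is entirely high or entirely low. Take its path $k\le m$ in the first case, and its path $k>m$ in the second. Consecutive arcs $u,u+1$ of this path satisfy $f_3(p_{u+1})\le f_3(p'_u)$. If they belong to the same element, this follows from the preceding paragraph. If they belong to elements $j<j'$, it reads $\theta_{j'}+2\le\theta_j-2$.

By (5), also $f_2(p_{u+1})\le f_2(p'_u)$. As $p_{u+1}$ lies in a later slice, (4) gives $f_1(p_{u+1})>f_1(p'_u)$. In the same way (4) applies from the source to $p_{10k}$, and from $p'_{\omega_k-1}$ to the sink, because $\theta_j+2\le0$ and $1-B\le\theta_j-2$. Together with (5), this makes $f_1$ larger at the sink than at the source, a contradiction. ∎

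**Lemma 3.7.** *Let $K\subseteq\{1,\dots,m\}$, and suppose that the sets $E_k$, $k\in K$, can be split. Then a continuous M-function satisfies $f(x)=b$ at all row observations and at all observations of the paths $k$ and $m+k$, $k\in K$.*

**Proof.** Fix a splitting and erase the arcs of all other paths. In slice $3j-1$, put $w_\tau=\theta+1$ if $j$ is high and $w_\tau=\theta-1$ if $j$ is low. In the remaining slices put $w_\tau=\theta$. We construct $f_3$, $f_2$ and $f_1$ in turn.

*The component $f_3$.* Let $\rho$ be the continuous function with

$$\rho(1)=0,\qquad \rho(H)=1-B,\qquad \rho(10\tau\pm3)=\theta\pm2,\qquad \rho(10\tau+v)=w_\tau+v/8\quad(|v|\le2),$$

which is linear on the intervening intervals and constant outside $[1,H]$. Its values lie in $[1-B,0]$, and its slopes are at most 3 in absolute value. It increases strictly on each interval $[10\tau-3,10\tau+3]$.

Next we define continuous nondecreasing functions $\alpha\le\beta$ of $x_1$. Outside the intervals $(10\tau-3,10\tau+3)$, both equal $x_1$. At $x_1=10\tau+t$ they interpolate the following values linearly.

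| $t$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $\beta-10\tau$ | $-3$ | $\beta_1$ | $\beta_2$ | $3$ | $3$ | $3$ | $3$ |
| $\alpha-10\tau$ | $-3$ | $-3$ | $-3$ | $-3$ | $\alpha_1$ | $\alpha_2$ | $3$ |

Here $\beta_1\in(-1,0)$, $\beta_2\in(2,3)$, $\alpha_1\in(-3,-2)$ and $\alpha_2\in(0,1)$ depend on $\tau$ and are chosen below. Let $c=c(x_1,x_3)$ be the point of $[\alpha(x_1),\beta(x_1)]$ nearest to $x_3$. It is nondecreasing in both arguments. Set

$$f_3(x)=\rho(c)+2B(x_3-c).$$

Since $2Bc-\rho(c)$ increases with $c$, the function $f_3$ is nonincreasing in $x_1$. It is strictly increasing in $x_3$, because $\rho$ increases strictly on $[\alpha,\beta]$ whenever $\alpha<\beta$. It takes the prescribed values at the row observations, sources and sinks, where $c=x_3$.

At the four kinds of arc observation, in the order of the table, $c-10\tau$ equals $\beta_2$, $\alpha_2$, $\beta_1$ and $\alpha_1$. Now $f_3$ lies in $[1-B,0]$ if $c=x_3$. It exceeds $B$ if $c=x_3-1$, and is below $-B$ if $c=x_3+1$. By the intermediate value theorem, we can choose the four parameters so that $f_3$ takes the prescribed values $\pm B$.

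*The component $f_2$.* Let $\gamma$ vanish outside $[-\frac14,\frac54]$, equal 1 at 0, and be linear on $[-\frac14,0]$ and on $[0,\frac54]$. The *ramp* of an upper arc is $[1,2]$, and that of a lower arc is $[-2,-1]$. Let $\sigma_u(v)$ equal 1 below the ramp of $u$, equal 0 above it, and be linear on it. For $|v|\le3$ define

$$\varphi(\tau+s,\ 10\tau+v)=s+\sum_{u\text{ in slice }\tau}\sigma_u(v)\,\gamma(s-u).$$

The terms of the sum have disjoint supports in $s$, since they come from different paths. Put $\varphi(x_2,c)=x_2$ for $c\le1$ and $\varphi(x_2,c)=x_2-T-1$ for $c\ge H$. Interpolate linearly in $c$ on the remaining intervals.

The slopes of $\gamma$ exceed $-1$, so $\varphi$ is strictly increasing in $x_2$. It is nonincreasing in $c$, because each $\sigma_u$ is nonincreasing and

$$\varphi(x_2,10\tau+3)=x_2-\tau,\qquad \varphi(x_2,10\tau-3)\le x_2-\tau+1.$$

Set $f_2(x)=\varphi(x_2,c(x_1,x_3))$. This is strictly increasing in $x_2$ and nonincreasing in $x_1$ and $x_3$. At the first observation of arc $u$ we have $\sigma_u=0$, and at the second $\sigma_u=1$. So $f_2$ takes the prescribed values there, and it clearly does so at the rows, sources and sinks.

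Associate with arc $u$ in slice $\tau$ the rectangle

$$Q_u=[u-\tfrac14,\ u+\tfrac54]\times I_u,$$

where $I_u=[w_\tau+\frac18,w_\tau+\frac14]$ for an upper arc and $I_u=[w_\tau-\frac14,w_\tau-\frac18]$ for a lower arc. With $x_1,x_2$ fixed, $f_2$ can vary with $x_3$ only while $c=x_3$, the number $x_3-10\tau$ is on the ramp of some arc $u$ in slice $\tau$, and $\gamma(x_2-\tau-u)\ne0$. This has the following consequence.

(∗) For fixed $x_1,x_2$, the $x_3$-axis is a finite union of closed intervals. On each of them, either $f_2$ is constant or $(f_2,f_3)$ stays in one rectangle $Q_u$.

*The component $f_1$.* For a retained path $k\le m$, choose a low element $j\in E_k$ and put $\lambda_k=\theta_j-\frac12$. For a retained path $k>m$, choose a high element $j\in E_k$ and put $\lambda_k=\theta_j+\frac12$. In both cases, let $u_k$ and $u_k+1$ be the two arcs of the path that belong to $j$. The definition of $w_\tau$ gives

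$$\max I_{u_k}=\lambda_k-\tfrac14,\qquad \min I_{u_k+1}=\lambda_k+\tfrac14.\tag{6}$$

This is the only use of the splitting. For an erased path put $u_k=10k$ and $\lambda_k=-4$.

In the $(y_2,y_3)$-plane define

$$D_k=\{y_2\le u_k+\tfrac14,\ y_3\le0\}\ \cup\ \{y_2\le u_k+\tfrac54,\ y_3\le\lambda_k-\tfrac14\}\ \cup\ \{y_3\le-B\},$$

$$U_k=\{y_2\ge u_k+\tfrac34,\ y_3\ge\lambda_k+\tfrac14\}\ \cup\ \{y_2\ge u_k+\tfrac74,\ y_3\ge1-B\}\ \cup\ \{y_3\ge B\}.$$

The set $D_k$ is a down-set, and its distance from $U_k$ in the maximum norm is at least $\frac12$. Therefore

$$h_k=\max\{0,\ 1-2\operatorname{dist}(\cdot,D_k)\}$$

is continuous and nonincreasing in both variables. It equals 1 on $D_k$ and 0 on $U_k$.

Each rectangle $Q_u$ lies in $D_k$ if $u\le u_k$, and in $U_k$ if $u>u_k$. For $u=u_k$ and $u=u_k+1$ this follows from (6). For the other labels it follows from $I_u\subset[1-B,0]$. So $h=h_1+\dots+h_{2m}$ is constant on every $Q_u$. Set

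$$f_1(x)=x_1+H\,h(f_2(x),f_3(x)).$$

An increase of $x_2$ raises $f_2$ and leaves $f_3$ unchanged, so it does not raise $f_1$. By (∗), an increase of $x_3$ does not raise $f_1$ either. Thus $f$ is a continuous Z-function.

Suppose that $f(x)\le f(x')$. Since $h$ is nonincreasing, the inequality for $f_1$ gives $x_1\le x_1'$. Then $f_3(x)\le f_3(x')\le f_3(x_1,x_2,x_3')$ gives $x_3\le x_3'$. Finally, $f_2(x)\le f_2(x')\le f_2(x_1,x_2',x_3)$ gives $x_2\le x'_2$. So $f$ is an M-function.

It remains to check that $h(b_2,b_3)=\eta$ at the observations. A row or arc observation lies in every $D_l$ if $\eta=2m$, and in every $U_l$ if $\eta=0$. For sources and sinks we use $10l\le u_l\le\omega_l-2\le10l+4$. The source of path $k$ lies in $D_l$ for $l\ge k$ and in $U_l$ for $l<k$. Its sink lies in $D_l$ for $l>k$ and in $U_l$ for $l\le k$. The resulting values of $h$ are $2m-k+1$ and $2m-k$, as required. ∎

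**Theorem 3.8.** *Fix $n\ge3$.*

(a) *It is NP-hard to decide whether a positive integer record is M-consistent, even among Z-consistent records.*

(b) *For every odd $m\ge5$ there is a Z-consistent record of $36m$ observations which is not M-consistent, although every subrecord of fewer than $m$ observations is.*

**Proof.** First let $n=3$. By Lemmas 3.6 and 3.7, $\mathcal R$ is M-consistent if and only if $E_1,\dots,E_m$ can be split. Each observation belongs to at most one path. So if every $d$ of the sets can be split, every subrecord of at most $d$ observations is M-consistent. When this holds for $d=4$, Theorem 3.2 shows that $\mathcal R$ is Z-consistent.

For (b), take the edges of a cycle of length $m$. They cannot be split, but every proper subfamily can. There are $16m$ row observations, $16m$ arc observations, and $4m$ sources and sinks.

For (a), it is NP-complete to decide whether a family of sets with at most three elements can be split (Lovász [6]; see [4, problem SP4]). If the family contains a set with fewer than two elements, or a subfamily of at most four sets that cannot be split, replace it by the edges of a 5-cycle. This takes polynomial time and does not change the answer. The corresponding record $\mathcal R$ is then Z-consistent and can be written down in polynomial time.

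For $n>3$, append $x_i=b_i=1$ for $i>3$ to every observation. A Z-function or M-function for a three-dimensional record extends by $f_i(x)=x_i$. Conversely, Lemma 2.2(c) turns an M-function for the enlarged record into one for the original record. ∎

The entries of $\mathcal R$ are polynomially bounded, so the hardness does not come from large numbers. Since Lemma 3.6 does not assume continuity, the theorem also holds if discontinuous M-functions are admitted as interpolants. We have not found an upper bound on the complexity. In particular, we do not know whether M-consistency belongs to NP for fixed $n\ge3$.

## 4. Applications to nonlinear Leontief systems

In the interindustry model proposed in [12], $f(x)$ is the net output obtained from gross outputs $x$. It is a continuous Z-function with $f(0)=0$, and a demand $b$ is met at least gross output. A record is then a history of demands and gross outputs under a fixed technology. The additional hypothesis that $f$ is an M-function says that a larger net output always requires a larger gross output.

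The condition $f(0)=0$ is easily accommodated. Adding a continuous nondecreasing function $\psi_i(x_i)$ to each $f_i$ clearly preserves the Z-property. It also preserves the M-property. Indeed, if $f(x)+\psi(x)\le f(y)+\psi(y)$, then $f_i(x)\le f_i(y)$ wherever $x_i>y_i$. By (3), $f(x\vee y)\le f(y)$, and hence $x\le y$.

It follows that a positive record is reproduced by a function of either class with $f(0)=0$ if and only if it remains consistent when the observation $(0,0)$ is added. Necessity is clear. Conversely, a function $f$ for the enlarged record has $f(0)\ge0$. We add $\psi_i\le0$ with $\psi_i(0)=-f_i(0)$, vanishing for $x_i\ge\min_kx^k_i$. This shrinks the feasible sets without removing their least elements.

Thus a positive history can be tested against the Leontief model in polynomial time, for any number of industries. With two industries, a history that passes this test can never refute the M-hypothesis.

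With three industries, testing that hypothesis is NP-hard, even when all demands are positive. To see this, note that every function in Lemma 3.7 has $f(0)=(2mH,0,0)$, and that all observed gross outputs are at least 1. Replace $f_i(x)$ by

$$f_i(x)-f_i(0)+C\min(x_i,1),$$

with $C$ large. The result is an M-function vanishing at 0. All demands are translated by one vector, which does not depend on the splitting, and they become positive. Lemma 3.6 is unaffected by such a translation.
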